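\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\diag}{{\rm diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Step}{Step}
\newtheorem{Prm}{Problem}

\begin{document}

\title{Loss of Consensus under Policy Iteration in Multi-agent Differential Games: Cycles and Generic Failure under Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy iteration (PI) underlies adaptive dynamic programming for leader-based consensus games, and it is expected to converge when the agents are weakly coupled. This paper shows that exact PI, with full-state value functions and a leader at rest, can destroy consensus. Suppose that the follower graph has a directed cycle, the agents have an invertible drift Jacobian and full-rank input matrices, and the weights on the neighbors' controls are zero or small. First, every smooth, exponentially stabilizing Nash policy has arbitrarily $C^s$-small perturbations whose $(s+1)$th iterate has a rest point away from consensus. Damping does not prevent this. Second, the failure is generic if, in addition, the agents are analytic with a hyperbolic stabilizable linearization and their own control weights are large. Among initial policies whose linear gain is near the Nash gain, every analytic one converges on some neighborhood of consensus. For a residual set of smooth ones, however, the rest points of the iterates accumulate at consensus, so no neighborhood is stabilized by all iterates. Finally, on an acyclic graph, PI never creates such a rest point if each initial policy uses only upstream states.
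\end{abstract}

\begin{IEEEkeywords}
Optimal coordination control, Consensus problem, Multi-agent differential game, Policy iteration, Adaptive dynamic programming.
\end{IEEEkeywords}

\section{Introduction}
Driving a network of agents to the state of a leader is a basic task in formation control, flocking and sensor networks. The survey \cite{Ren} asked for coordination laws that achieve this and also minimize a performance index. When every agent has its own index, the problem is a differential game on the communication graph. Its feedback Nash equilibria are described by coupled Hamilton--Jacobi (HJ) equations \cite{VL,VLH,Zhang}.

These equations rarely have closed-form solutions, so adaptive dynamic programming (ADP) approaches them through policy iteration (PI). For a single agent, each step of PI preserves stability and lowers the cost \cite{Kleinman,Saridis}. For weakly coupled linear agents, a convergence statement was given in \cite{VLH}. Zhang, Zhang, Yang and Luo \cite[Theorem 2]{Zhang} stated it for nonlinear agents and admissible initial policies, under large own control weights and small cross weights, and they built a fuzzy critic design on it. The behavior of exact PI matters for all such designs, because it is what an ideal critic would reproduce.

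For linear-quadratic games and linear policies, local convergence of PI has recently been analyzed through the derivative of the iteration map \cite{H1,H2}. Much less is known for nonlinear policies. The time-dependent coupled HJ system is generically not hyperbolic in dimension greater than one \cite{Bressan}. The closest work to ours is that of Bressan and Wang \cite{BW} on the best reply map of discounted two-player linear-quadratic games. They gave a condition for stability among affine feedbacks, and an example in which nonlinear perturbations destroy that stability. These results do not say which networks are affected, whether the closed loop itself loses stability, or whether failure is typical.

In this paper, we address these three questions. The mechanism is as follows. Policy evaluation integrates along trajectories and does not smooth across them, while policy improvement differentiates. At a Nash equilibrium, an agent's error has no first-order effect on its own value, but it does affect the values of the agents that listen to it. Around a cycle, the error can therefore be differentiated again and again. We show that it can be shaped so that it eventually cancels the closed-loop vector field.

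Our contributions, all for a leader at rest and full-rank input matrices, are the following.
\begin{enumerate}
\item[1.] If the graph has a cycle, the drift Jacobian is invertible and the cross weights are zero or small, then PI loses consensus in finitely many steps from initial policies arbitrarily close to \emph{any} smooth, exponentially stabilizing Nash policy (Theorem~\ref{T1}). The state weights, own control weights and prescribed step sizes are arbitrary.
\item[2.] If also the agents are analytic with a hyperbolic stabilizable linearization and the own weights are large, then this happens infinitely often, arbitrarily near consensus, for a \emph{generic} smooth initial policy with nearly correct linear gain (Theorem~\ref{T2}). These weights lie in the regime of \cite[Theorem 2]{Zhang}, so that statement does not hold for the true costs-to-go.
\item[3.] On an acyclic graph, with policies that use only upstream states, no iterate has a spurious rest point or periodic orbit (Theorem~\ref{T3}).
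\end{enumerate}

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} describes the agents. Section~\ref{sec4} presents the game and the algorithm. Section~\ref{sec5} shows how a cycle yields the algebraic configuration used in the proofs. Section~\ref{sec6} contains the three theorems, and Section~\ref{sec7} gives an explicit example.

\section{Preliminaries}\label{sec2}
\subsection{Graph Theory}
The followers are indexed by $\mathcal I=\{1,\ldots,N\}$. The digraph $\mathcal G$ has an edge $j\to i$ if $a_{ij}>0$, where $a_{ij}\ge0$ and $a_{ii}=0$. Let $N_i=\{j:a_{ij}>0\}$ and $d_i=\sum_ja_{ij}$. The pinning gains to the leader are $b_i\ge0$. A cycle always means a directed cycle, so an undirected edge is a cycle of length two. Agent $j$ is \emph{upstream} of $i$ if $j=i$ or there is a directed path from $j$ to $i$.

\subsection{Generic Properties}
Smooth means $C^\infty$. For an open ellipsoid $\Omega$, the space $C^\infty(\bar\Omega)$ carries the topology of uniform convergence of every derivative. It is completely metrizable, and polynomials are dense in it. A set is \emph{residual} if it contains a countable intersection of open dense sets. By Baire's theorem, a residual set is dense.

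\section{Consensus Error Dynamic System}\label{sec3}
As in \cite{Zhang}, the followers and the leader obey
\begin{equation}\label{agents}
\dot x_i=f(x_i)+g_i(x_i)u_i,\qquad \dot x_0=f(x_0),
\end{equation}
with $x_i\in\R^n$ and $u_i\in\R^{m_i}$. The local consensus error is
\[
e_i=\sum_{j\in N_i}a_{ij}(x_i-x_j)+b_i(x_i-x_0).
\]
The following assumption is in force throughout.

\begin{Asu}\label{A1}
The maps $f,g_i$ are smooth, $f(0)=0$, and the leader rests at $x_0=0$. Each $B_i=g_i(0)$ has full column rank. Every follower is reached from the leader by a directed path.
\end{Asu}

The last condition implies that all $e_i$ vanish only when $x=[x_1^T,\ldots,x_N^T]^T=0$. We write the network as $\dot x=f(x)+g(x)u=f(x)+\sum_jg_j(x)u_j$, where $g_j$ is padded with zeros outside block $j$. Let $A=Df(0)\in\R^{n\times n}$. The \emph{linearized game} has the agents $\dot x_i=Ax_i+B_iu_i$.

\begin{Rem}
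For linear agents, $x_i-x_0$ obeys the same equation as $x_i$. In that case the results hold for every leader trajectory.
\end{Rem}

\section{Optimal Coordination Control}\label{sec4}
\subsection{The Coupled HJ Equations}
Agent $i$ minimizes $\int_0^\infty r_i\,dt$, where
\[
r_i(x,u)=e_i^TQ_{ii}e_i+\sum_{j}u_j^TR_{ij}u_j .
\]
Here $Q_{ii}>0$ and $R_{ii}>0$. The \emph{cross weights} $R_{ij}\ge0$, $j\ne i$, vanish unless $j\in N_i$.

\begin{Def}[Admissible Policies]
A \emph{policy} is a smooth feedback $u$ on an open set $\Omega\ni0$ with $u(0)=0$. Put $F_u=f+gu$. The policy is \emph{stabilizing} if $DF_u(0)$ is Hurwitz. Its \emph{consensus region} $\mathcal R(u)$ then consists of the states whose trajectories stay in $\Omega$ and tend to $0$. It is \emph{admissible} if $\mathcal R(u)=\Omega$. A \emph{spurious rest point} is a zero $\bar x\neq0$ of $F_u$. It is \emph{nondegenerate} if $DF_u(\bar x)$ is invertible.
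\end{Def}

From a spurious rest point, consensus is never reached and some agent has infinite cost. On $\mathcal R(u)$, the cost-to-go $V_i^u$ is the unique solution, vanishing at $0$, of
\begin{equation}\label{eval}
H_i(x,\nabla V_i,u):=r_i(x,u)+\nabla V_i^T(f+gu)=0 .
\end{equation}
The minimizer of $H_i$ over $u_i$ is
\begin{equation}\label{greedy}
u_i=Z_i\nabla V_i,\qquad Z_i(x)=-\tfrac12R_{ii}^{-1}g_i^T(x).
\end{equation}
Equations (\ref{eval}) and (\ref{greedy}) together are the coupled HJ equations.

\begin{Rem}
In \cite{VLH,Zhang}, $V_i$ is written as a function of $e_i$ alone. The true cost-to-go generally depends on further states \cite{Kam}, so we allow it to depend on $x$. When it is a function of $e_i$, (\ref{greedy}) is the control law of \cite{Zhang}.
\end{Rem}

We write $u^{(l)}\to u$ if each compact subset of the domain of $u$ eventually lies in the domain of $u^{(l)}$, and all derivatives converge uniformly on it.

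\begin{Lem}\label{Lcont}
If $u$ is stabilizing, then $\mathcal R(u)$ is open, $V^u_i$ is smooth, and $\nabla V_i^u(0)=0$. If policies $u^{(l)}\to u$, then $V_i^{u^{(l)}}\to V_i^u$.
\end{Lem}
\begin{IEEEproof}
On a small ellipsoid around $0$, the flows of $F_u$ and of all $C^1$-close fields vanishing at $0$ contract a common quadratic norm. Trajectories from a compact subset of $\mathcal R(u)$ enter this ellipsoid in bounded time, and so do nearby trajectories of nearby fields. By the variational equations and induction on the order, the flow and each of its $x$-derivatives decay exponentially, uniformly for large $l$. The cost integral can therefore be differentiated, and passed to the limit, under the integral sign. Its integrand vanishes to second order at $0$.
\end{IEEEproof}

\subsection{Nash Equilibrium}
For a stabilizing $u$, the marginal effect of agent $j$ on agent $i$ is
\[
\beta_{ij}=g_j^T\nabla V_i^u+2R_{ij}u_j .
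\]
Let $u+w$ be another stabilizing policy, and let $W_i=V_i^{u+w}-V_i^u$. Subtracting the two equations (\ref{eval}) gives the exact identity
\begin{equation}\label{diff}
(F_u+gw)^T\nabla W_i+\sum_j\big(\beta_{ij}^Tw_j+w_j^TR_{ij}w_j\big)=0 .
\end{equation}

\begin{Def}[Nash Policy]
A \emph{Nash policy} is an admissible $u^*$ with $u_i^*=Z_i\nabla V_i^{u^*}$, that is, $\beta_{ii}=0$, for all $i$.
\end{Def}

By (\ref{diff}), an admissible unilateral deviation $w_i$ from $u^*$ raises the cost of agent $i$ by $\int_0^\infty w_i^TR_{ii}w_i\,dt$. Thus $u^*$ is a feedback Nash equilibrium. Its linear part $-Kx$ is a Nash policy of the linearized game. We write $A_c=DF_{u^*}(0)$.

\subsection{Policy Iteration (PI) Algorithm}
Start from a stabilizing policy $u^0$ on $\Omega_0$, and fix step sizes $\alpha_k\in(0,1]$.
\begin{Step}
(Policy Evaluation) Compute $V_i^k=V_i^{u^k}$ on $\Omega_{k+1}=\mathcal R(u^k)$.
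\end{Step}
\begin{Step}
(Policy Improvement) On $\Omega_{k+1}$, set $u_i^{k+1}=(1-\alpha_k)u_i^k+\alpha_kZ_i\nabla V_i^k$ for all $i$.
\end{Step}

Standard PI has $\alpha_k=1$, and we then write $u^{k+1}=\Phi(u^k)$. This formulation is generous to the algorithm: a loss of admissibility only shrinks the domain and does not stop the run.

\begin{Prm}
Does PI, started near a Nash policy, keep a fixed neighborhood of $0$ inside all of its consensus regions?
\end{Prm}

We often \emph{rescale} by $\mu>0$, replacing $f,g,u,V$ by $f(\mu x)/\mu$, $g(\mu x)$, $u(\mu x)/\mu$, $V(\mu x)/\mu^2$. This preserves the weights and maps runs of PI to runs of PI. As $\mu\to0$, the rescaled game tends to the linearized game.

\section{Traps Generated by Cycles}\label{sec5}
Fix a Nash policy $u^*$ and put $F=F_{u^*}$. Let $C\subset\mathcal I$, and let $\xi\in\R^{Nn}$ vanish on the blocks outside $C$. Define
\begin{equation}\label{zcG}
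z_j=Z_j\xi,\qquad c_j=\xi^Tg_jz_j=-2z_j^TR_{jj}z_j,\qquad G_{ij}=\beta_{ij}^Tz_j .
\end{equation}
Note that $z_j\equiv0$ for $j\notin C$. Let $c=(c_j)_{j\in C}$ and $G=(G_{ij})_{i,j\in C}$.

\begin{Def}[Trap]
A triple $(\bar x,\xi,\rho)$ with $\bar x\ne0$ and $\rho\in\R^C$ is a \emph{trap} if, at $\bar x$,
\[
\text{(T1) } F+\sum_{j\in C}\rho_jg_jz_j=0,\qquad
\text{(T2) } c^T\rho=0,\qquad
\text{(T3) } \det G\ne0\ \text{ and }\ c^TG^{-1}\rho>0 .
\]
\end{Def}

Condition (T1) says that errors $\rho_j\xi$ in the value gradients stop the network at $\bar x$. It gives $\xi^TF(\bar x)=-c^T\rho$, so (T2) says that these errors are orthogonal to the motion. Condition (T3) will let PI produce them.

\begin{Lem}\label{Ltrap}
Suppose that $\mathcal G$ has a cycle and $A$ is invertible. If the cross weights are zero, every linear Nash policy $-Kx$ of the linearized game has a trap. Given a compact set $\mathcal K$ of stabilizing gains, the same holds for all $K\in\mathcal K$ when the cross weights are below a positive threshold, which depends on $\mathcal K$ and the other data.
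\end{Lem}
\begin{IEEEproof}
In Parts 1--3 the cross weights are zero.

\emph{Part 1: a cycle of static responses.} For a constant input offset $\bar w$, the steady state and total input are
\[
\bar x=-A_c^{-1}\sum_jB_j\bar w_j,\qquad \bar u=\bar w-K\bar x .
\]
Define the \emph{static graph} by drawing $j\to i$, $j\ne i$, if the pair $(e_i(\bar x),\bar u_i)$ depends on $\bar w_j$.

Suppose that this graph is acyclic. Number the agents so that $(e_i,\bar u_i)$ depends only on $\bar w_1,\ldots,\bar w_i$. Since $\bar x_j=-A^{-1}B_j\bar u_j$, the block triangular map $\bar w\mapsto\bar u$ is injective. Its inverse is block triangular, so $e_i$ depends only on $\bar u_1,\ldots,\bar u_i$. But the coefficient of $\bar u_j$ in $e_i$ is $a_{ij}A^{-1}B_j$ for $j\ne i$. Hence $a_{ij}=0$ for $j>i$, which is impossible because $\mathcal G$ has a cycle.

Let $C=\{1,\ldots,\ell\}$, after renumbering, be a shortest cycle of the static graph. The only static edges within $C$ are $i-1\to i$, with indices modulo $\ell$.

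\emph{Part 2: an invertible interaction matrix.} Choose $v_j\in\R^{m_j}$ such that the offset $\bar w_j=v_j$ alone gives $(e_{j+1},\bar u_{j+1})\neq0$. Put $\bar w_j=\omega_jv_j$ on $C$, and $\bar w_j=0$ elsewhere. For $i,j\in C$, define
\[
\Gamma_{ij}=\beta_{ij}(\bar x)^T\bar w_j=\Delta_{ij}(\omega)\,\omega_j,\qquad E_j=\bar w_j^TR_{jj}\bar w_j .
\]
The $\Delta_{ij}$ are linear forms, and $\Delta_{ii}=0$. Since $F(\bar x)=-\sum_jB_j\bar w_j$, equation (\ref{eval}) gives
\[
h_i:=\sum_j\Gamma_{ij}=e_i^TQ_{ii}e_i+\bar u_i^TR_{ii}\bar u_i-E_i .
\]
The right side depends only on $\omega_{i-1}$ and $\omega_i$, and the left side has no $\omega_i^2$ term. Therefore
\begin{equation}\label{rows}
h_i=\sum_j\Delta_{ij}(\omega)\omega_j=\omega_{i-1}(\gamma_i\omega_{i-1}+\gamma_i'\omega_i),\qquad\gamma_i>0 .
\end{equation}
Appendix~\ref{appA} shows that (\ref{rows}) and $\Delta_{ii}=0$ force $\det\Delta\not\equiv0$.

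\emph{Part 3: the sign condition.} We claim that there are nonzero reals $\omega_j,\sigma_j$ such that $\Gamma$ is invertible and
\begin{equation}\label{sign}
\sum_j\sigma_j=0,\qquad S:=\sum_{l,k}\frac{\sigma_l}{\sigma_k}(\Gamma^{-1})_{lk}E_k<0 .
\end{equation}
If $\ell=2$, take $\omega_2=1$ and a small $\omega_1\ne0$ with $\gamma_2'\omega_1\ge0$. Then $\Gamma_{12}=h_1>0$ and $\Gamma_{21}=h_2>0$. The choice $\sigma=(1,-1)$ gives $S=-E_1/h_1-E_2/h_2<0$.

If $\ell\ge3$, choose $\omega$ with $\det\Gamma\ne0$ and $(\ell-1)\Gamma_{12}\ne h_1$. This is possible because $\omega_2$ divides $\Gamma_{12}$ but not $h_1$. Some column of $\Gamma^{-1}$ then has two different off-diagonal entries. Otherwise we could write $\Gamma^{-1}=\mathbf 1\phi^T+\diag(\psi_j)$, so that
\[
I=h\phi^T+\Gamma\diag(\psi_j).
\]
The diagonal gives $h_j\phi_j=1$. The relation $\Gamma^{-1}h=\mathbf 1$ gives $\psi_j=(1-\ell)\phi_j$. The $(1,2)$ entry then gives $(\ell-1)\Gamma_{12}=h_1$, which was excluded.

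Let $k$ be such a column. Choose nonzero $\sigma_l$, $l\ne k$, with sum zero and with $S_0=\sum_{l\ne k}\sigma_l(\Gamma^{-1})_{lk}\ne0$. Put $\sigma_k=\epsilon$, and subtract $\epsilon$ from one other $\sigma_l$. Then $S=S_0E_k/\epsilon+O(1)$, which is negative for small $\epsilon$ of the proper sign. This proves the claim.

Now put $\rho_j=E_j/\sigma_j$. Since $B_j$ has full column rank, there is a $\xi$ supported on $C$ with $z_j=\bar w_j/\rho_j$. Then (T1) holds, $c_j\rho_j=-2\sigma_j$, and $G=\Gamma\diag(1/\rho_j)$. Hence $c^T\rho=0$ and $c^TG^{-1}\rho=-2S>0$.

\emph{Part 4: small cross weights.} If the second statement failed, there would be cross weights tending to zero and Nash gains without traps converging to some $K\in\mathcal K$. This $K$ is a Nash gain for zero cross weights, so it has a trap. Keep its $\xi$ and $\rho$, and solve (T1) for $\bar x$ in the nearby games. The vector $c$ is unchanged and $G$ varies continuously. So those games have traps, a contradiction.
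\end{IEEEproof}

\begin{Rem}
Invertibility of $A$ was used only to find a cycle in the static graph. For singular $A$ and zero cross weights, Lemma~\ref{Ltrap} and Theorem~\ref{T1} hold for every Nash policy whose static graph has a cycle.
\end{Rem}

\section{Stability Analysis}\label{sec6}
\subsection{Failure near Every Nash Policy}
\begin{Thm}\label{T1}
Suppose that $\mathcal G$ has a cycle and $A$ is invertible. Let $u^*$ be a Nash policy on $\Omega$. Let the cross weights be zero, or below the threshold of Lemma~\ref{Ltrap} for a set $\mathcal K$ containing $-Du^*(0)$. Fix an integer $s\ge1$, step sizes $\alpha_k\in(0,1]$, and $\varepsilon>0$. Then there is an admissible policy $u^0$ on $\Omega$ such that:
\begin{description}
\item[(I)] $u^0-u^*$ has compact support in $\{0<\|x\|<\varepsilon\}$, and $\|u^0-u^*\|_{C^s}<\varepsilon$;
\item[(II)] the iterate $u^{s+1}$ has a spurious rest point $\bar x$ with $\|\bar x\|<\varepsilon$.
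\end{description}
\end{Thm}
\begin{IEEEproof}
\emph{Part 1: a trap of the nonlinear game.} Take a trap of the linearized game. The Jacobian of (T1) and (T2) with respect to $\bar x$ and one $\rho_j$ is block triangular, with invertible diagonal blocks $A_c$ and $c_j$. By the implicit function theorem, the game rescaled by a small $\mu$ has a nearby trap. Undoing the rescaling gives traps $(\bar x,\xi,\rho)$ of $u^*$ with $\bar x$ arbitrarily small. Fix one inside an ellipsoid $\mathcal E$, compactly contained in $\Omega\cap\{\|x\|<\varepsilon\}$, that is a sublevel set of a strict quadratic Lyapunov function of $F$.

Let $\gamma(t)$ be the trajectory of $F$ from $\bar x$. Since $\xi^TF(\bar x)=0$, there are coordinates $(t,y)$ near $\bar x$ with
\[
F=\partial_t,\qquad\gamma(t)=(t,0),\qquad\nabla y_1(\bar x)=\xi .
\]
Define $z_j(t)$, $\hat c(t)\in\R^N$ and $\hat G(t)\in\R^{N\times N}$ by (\ref{zcG}) at $\gamma(t)$, for all agents, with $\nabla y_1$ in place of $\xi$. At $t=0$, the entries of $\hat c$ and the columns of $\hat G$ outside $C$ vanish.

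\emph{Part 2: propagation along $\gamma$.} Let $T>0$ be small, and let $\theta^0:\R\to\R^N$ be smooth with support in $(0,T)$. Let $\chi$ be a compactly supported cutoff equal to $1$ near $0$. Put
\begin{equation}\label{init}
u_i^0=u_i^*+Z_i\nabla\Big[\frac{\theta_i^0(t)\,y_1^{s+2}}{s+2}\,\chi(y/\epsilon)\Big].
\end{equation}
Then $\|u^0-u^*\|_{C^s}=O(\epsilon)$. For small $\epsilon$, the Lyapunov function still decreases on $\mathcal E$, so $u^0$ is admissible and (I) holds. Moreover, $u^0=u^*$ near the compact, forward invariant set $\gamma([T,\infty))\cup\{0\}$. Trajectories that start near this set stay near it, so every iterate equals $u^*$ near it.

Write $w^k=u^k-u^*$. We show by induction that, for $0\le k\le s$ and $d=s+1-k$,
\begin{equation}\label{jet}
w_j^k=y_1^{d}\,\theta_j^k(t)z_j(t)+O(|y|^{d+1}).
\end{equation}
This holds for $k=0$. If it holds for $k$, then $\gamma$ is a trajectory of $u^k$ and lies in $\Omega_{k+1}$. The difference $W=V^k-V^{u^*}$ solves (\ref{diff}) and vanishes near $\gamma(T)$. Expanding (\ref{diff}) in powers of $y$ gives
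\[
W_i=\pi_i(t)y_1^d+O(|y|^{d+1}),\qquad \pi(T)=0,
\]
where
\begin{equation}\label{ode}
-\dot\pi=\hat G\theta^k\quad\text{if }d\ge2,\qquad\quad
-\dot\pi=\hat G\theta^s+(\hat c^T\theta^s)\pi\quad\text{if }d=1 .
\end{equation}
Indeed, $(gw^k)^T\nabla W_i$ has order $2d-1$. It contributes in degree $d$ only if $d=1$, and then only to the coefficient of $y_1$. The improvement step gives
\[
w_i^{k+1}=\alpha_kd\,y_1^{d-1}\pi_i(t)z_i(t)+O(|y|^d).
\]
For $k<s$, this is (\ref{jet}) with
\begin{equation}\label{chain}
\theta^{k+1}(t)=\alpha_k(s+1-k)\int_t^T\hat G\theta^k\,dt' .
\end{equation}
For $k=s$, it gives $w_i^{s+1}(\bar x)=\alpha_s\pi_i(0)z_i(0)$. By (T1), it remains to choose $\theta^0$ so that this last $\pi$ satisfies $\pi_C(0)=\rho/\alpha_s$.

\emph{Part 3: reaching the trap.} Substitute $t=T\tau$ and $\theta^k=T^{k-s-1}\tilde\theta^k(\tau)$. Equation (\ref{chain}) and the second equation of (\ref{ode}) keep their form on $[0,1]$, with coefficients $\hat G(T\tau)$ and $\hat c(T\tau)$. They depend smoothly on $T$, including at $T=0$. Take a smooth $\psi$ supported in $(0,1)$ with $\int\psi=1$. For $p\in\R^C$, let $\tilde\theta^0$ vanish outside $C$, and let
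\[
\tilde\theta_C^0=\frac{(-1)^s\psi^{(s)}(\tau)\,G^{-s}p}{\prod_{k<s}\alpha_k(s+1-k)} .
\]
At $T=0$ we get $\tilde\theta_C^s=\psi p$, and hence
\[
\pi_C(0)=\frac{e^{c^Tp}-1}{c^Tp}\,Gp .
\]
This map is a diffeomorphism from $\R^C$ onto $\{\pi:1+c^TG^{-1}\pi>0\}$. Its inverse is $p=\zeta^{-1}\log(1+\zeta)\,G^{-1}\pi$, where $\zeta=c^TG^{-1}\pi$. By (T3), the image contains $\rho/\alpha_s$. The implicit function theorem gives a suitable $p$ for every small $T>0$. We fix $T$ and $p$, and choose $\epsilon$ last.
\end{IEEEproof}

\subsection{Generic Failure under Weak Coupling}
The preceding proof needs all iterates to share a trajectory, which a typical run does not do. We therefore use a different construction, under the following assumption.

\begin{Asu}\label{A2}
The maps $f,g_i$ are real analytic near $0$. The matrix $A$ has no eigenvalue on the imaginary axis, and each $(A,B_i)$ is stabilizable. The own weights are $R_{ii}=\bar R_i/\lambda$, where $\bar R_i>0$ and $Q_{ii}$ are fixed.
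\end{Asu}

Let $-Kx$ be a Nash policy of the linearized game, and let $\mathcal O\subset\Cx^{Nn}$ be a bounded convex open neighborhood of $0$. A run of standard PI is \emph{$\delta$-close on $\mathcal O$} if $f,g,u^k,\nabla V^k$ are holomorphic on $\mathcal O$ and, for all $k$, differ there by less than $\delta$ from their counterparts in this linear equilibrium. The next lemma is an application of the classical method of majorants.

\begin{Lem}\label{Lan}
Under Assumption~\ref{A2}, there are $\lambda_0>0$ and $\mathcal O$ such that the following holds for $0<\lambda<\lambda_0$ and cross weights of norm at most $1$. There is an analytic Nash policy $u^*$ near $0$, whose gain $K$ depends continuously on the weights. For every $\delta>0$ there is $\delta'>0$ with this property: if a policy $u^0$ is analytic near $0$ and $\|Du^0(0)+K\|<\delta'$, then its run, rescaled by any sufficiently small $\mu$, is $\delta$-close on $\mathcal O$ and converges geometrically to the rescaled $u^*$.
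\end{Lem}
\begin{IEEEproof}
Multiply all costs by $\lambda$, which does not change PI. At $\lambda=0$ the linearized game is decoupled. It has the fixed point $-K^0x$ formed by the minimum-energy stabilizing gains, and all $\beta_{ij}$ vanish there.

Choose complex coordinates in which its closed-loop matrix is $\Lambda+\Lambda'$, where $\Lambda$ is diagonal with real parts at most $-\varsigma<0$, and the absolute row sums of $\Lambda'$ are less than $\varsigma$. Let $\mathcal O$ be the unit polydisc. We work in the Banach algebra of power series with norm $\|\sum h_\alpha x^\alpha\|=\sum|h_\alpha|$. The operator $\mathcal L=(\Lambda x)^T\nabla$ multiplies $x^\alpha$ by a number of modulus at least $\varsigma|\alpha|$. Hence
\[
\sum_l\|\partial_l\mathcal L^{-1}h\|\le\|h\|/\varsigma\qquad\text{if }h(0)=0 .
\]
If every component of $F_u-\Lambda x$ has norm less than $\varsigma$, a Neumann series solves (\ref{eval}). So $\nabla V^u$ and $\Phi(u)$ are holomorphic functions of $(u,f,g,\lambda)$ and the cross weights, with values in this algebra, near the decoupled linear data.

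At those data, $D_u\Phi=0$ by (\ref{diff}). For nearby data, $\Phi$ is therefore a contraction with factor $1/2$ on a fixed ball around $-K^0x$. It preserves the policies that are real at real points, and in the linearized game it preserves linear policies. This gives $-Kx$ for small $\lambda$, and $u^*$ after rescaling.

As $\mu\to0$, the rescaled $f$ and $u^0$ tend in norm to their linear parts, and $g$ tends to $g(0)$. Thus any given small ball around $-Kx$ is invariant under $\Phi$ for small $\mu$, and it contains $u^0$ if $\delta'$ is small as well. The remaining statements follow.
\end{IEEEproof}

Call a trap of the linearized game \emph{regular} if, for some $j_0\in C$, the quadratic form
\begin{equation}\label{reg}
\xi\mapsto\xi^TA_c^{-1}B_{j_0}Z_{j_0}\xi
\end{equation}
is not identically zero on the vectors supported on $C$. The following lemma is the main step. Its proof runs PI backward inside a thin layer, where the backward iteration is contracting. The use of analytic solutions to prove nonlinear instability is familiar from ill-posed Cauchy problems \cite{Met}.

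\begin{Lem}\label{Llayer}
Suppose that $-Kx$ has a regular trap, and fix $\mathcal O$. There are $\delta>0$ and a compact real set $\Sigma\subset\mathcal O\setminus\{0\}$ with the following property. For every $\delta$-close run $(u^k)$, there are smooth maps $\phi_\kappa$, $\kappa\ge1$, supported in $\Sigma$, such that:
\begin{description}
\item[(I)] $\phi_\kappa\to0$ in $C^\infty$ as $\kappa\to\infty$;
\item[(II)] the $\kappa$th iterate of $u^0+\phi_\kappa$ has a nondegenerate spurious rest point in $\Sigma$.
\end{description}
\end{Lem}
\begin{IEEEproof}
All constants below are independent of $\kappa$ and of the run. Let $U$ be a strict quadratic Lyapunov function of $A_c$, with an open sublevel set $\mathcal E$ compactly contained in $\mathcal O$. For small $\delta$, $U$ decreases at a uniform exponential rate on $\mathcal E$ along every $F^k=F_{u^k}$. Scale $\bar x$ and $\xi$ together so that $\bar x\in\mathcal E$.

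Perturb $\xi$ slightly so that (\ref{reg}) is nonzero. Perturb $\rho$ slightly so that $\eta:=c^T\rho>0$, and redefine $\bar x$ by (T1). Then (T3) persists and
\[
\xi^TA_c\bar x=-\eta .
\]
We can make $\eta$ as small as we wish while the other data stay near those of the trap. Let $\mathcal P$ be the closed complex $2\delta_0$-neighborhood of the segment $[0,\rho]$. By (T3), we can fix $\delta_0>0$ so that ${\rm Re}(1+c^TG^{-1}\varrho)\ge1/2$ on $\mathcal P$. Let $M_0=\max_{\mathcal P}|\varrho|$.

Choose $v_0$ with $\xi^Tv_0=1$, and a basis matrix $Y$ of $\ker\xi^T$. For a small $T>0$, use the coordinates
\[
x=\bar x+(t-2T)v_0+Yy .
\]
We seek $\R^N$-valued functions $W^0,\ldots,W^\kappa$ such that, with $w_j^k=Z_j\nabla W_j^k$,
\begin{equation}\label{sys}
(F^k+gw^k)^T\nabla W_i^{k+1}+\sum_j\big(\beta_{ij}^{kT}w_j^k+w_j^{kT}R_{ij}w_j^k\big)=0,\qquad 0\le k<\kappa .
\end{equation}
Here $\beta^k$ belongs to $u^k$. By (\ref{diff}), these are the equations for $u^k+w^k$ to be a run with values $V^k+W^{k+1}$. Write $\theta^k=\partial_tW^k$ and $p^k=\nabla_yW^k$, and let $C'=\mathcal I\setminus C$.

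\emph{Part 1: one backward step.} Since $\nabla t=\xi$ and $Z_j\xi\equiv0$ on $C'$, the vector $w^k$ does not depend on $\theta^k_{C'}$. We solve (\ref{sys}) algebraically for $\theta_C^k$ and $\theta_{C'}^{k+1}$, given $\theta_C^{k+1}=\varrho\in\mathcal P$, $p^k$ and $p^{k+1}$.

First let $p^k=p^{k+1}=0$, and use the coefficients of the linear equilibrium at $\bar x$. With $\theta_C^k=\eta v$, the equations for $i\in C$ read
\[
(G+\varrho c^T)v+\eta\,q(v)=\varrho,\qquad q_i(v)=\sum_{j\in C}v_j^2\,z_j^TR_{ij}z_j .
\]
The matrix $G+\varrho c^T$ is invertible on $\mathcal P$. For small $\eta$, there is therefore a nondegenerate holomorphic solution
\[
v=\frac{G^{-1}\varrho}{1+c^TG^{-1}\varrho}+O(\eta),
\]
which vanishes at $\varrho=0$. The velocity in the $t$ direction is
\begin{equation}\label{vel}
\xi^T(F^k+gw^k)=-\frac{\eta}{1+c^TG^{-1}\varrho}+O(\eta^2).
\end{equation}
This is the coefficient of $\theta_i^{k+1}$ in (\ref{sys}), so the equations for $i\in C'$ determine $\theta_{C'}^{k+1}$. Fix $\eta$ so small that (\ref{vel}) has negative real part and $\|\partial\theta_C^k/\partial\varrho\|<\delta_0/(4M_0)$ on $\mathcal P$.

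By the implicit function theorem and compactness, this solution persists, holomorphically, when $|p^k|$, $|p^{k+1}|$, $\|x-\bar x\|$ and $\delta$ are small. It vanishes when $\varrho$, $p^k$ and $p^{k+1}$ vanish. For some $M_1$ and $\eta_1>0$, it satisfies
\begin{equation}\label{back}
\begin{aligned}
|\theta_C^k|&\le\frac{\delta_0}{4M_0}|\theta_C^{k+1}|+M_1(|p^k|+|p^{k+1}|),\\
|\theta_{C'}^{k+1}|&\le M_1(|\theta_C^{k+1}|+|p^k|+|p^{k+1}|),\qquad
{\rm Re}\,\xi^T(F^k+gw^k)\le-\eta_1 .
\end{aligned}
\end{equation}

\emph{Part 2: all steps together.} Give sequences the norm $\|p\|=\max_{0\le k\le\kappa}2^{\kappa-k}|p^k|$. Suppose that $\|p\|<\delta_1$, where $\delta_1\le\delta_0/(6M_1)$ is small. Prescribe $\theta_C^\kappa=\varrho\in\mathcal P$ and $\theta_{C'}^0=0$. Downward induction in (\ref{back}) gives $|\theta_C^k|\le\delta_02^{k-\kappa}$ for $k<\kappa$. So Part 1 applies at every step, and (\ref{sys}) is solved by
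\[
\theta=\Theta(x,\varrho,p),\qquad\|\Theta\|\le M_2,
\]
where $\Theta$ is holomorphic and $\Theta(x,0,0)=0$.

Fix a smooth real curve $\varrho(\tau)$, $0\le\tau\le4$, in the interior of $\mathcal P$. Choose it so that $\varrho=0$ on $[0,1]$, $\varrho(2)=\rho$, and $\varrho'(2)$ is the $j_0$th unit vector. Consider the Cauchy problem
\begin{equation}\label{ck}
\partial_tW=\Theta\big(x,\varrho(t/T),\nabla_yW\big),\qquad W|_{t=0}=0 .
\end{equation}
By Appendix~\ref{appB}, there is $\delta_2>0$ such that, for all small $T$, it has a solution on $0\le t\le4T$, $|y|<2\delta_2$. The solution is holomorphic in $y$, real for real $y$, and zero for $t\le T$. Let $\Sigma$ be the real set $\{0\le t\le4T,\ |y|\le\delta_2\}$.

By Cauchy's estimates, the derivatives of $\Theta$ along the solution are bounded independently of $\kappa$. Differentiating (\ref{ck}) repeatedly in $t$, and using Cauchy's estimates in $y$, bounds every derivative of $W$ on $\Sigma$ in the weighted norm. Thus, for fixed $T$ and every $s$,
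\begin{equation}\label{small}
\|W^0\|_{C^s(\Sigma)}=O(2^{-\kappa}).
\end{equation}

\emph{Part 3: the solution is a true run.} Let
\[
D=\{0<t<3T,\ |y|<\delta_2(6T-t)/(12T)\}.
\]
For $k<\kappa$, the field $F^k+gw^k$ has bounded speed and satisfies $\dot t\le-\eta_1$. For small $T$, its trajectories can therefore leave $D$ only through $t=0$.

Let $D^+$ be the set of points reachable from $D\cap\{t<T\}$ by following finitely many of the fields $F^k$ in succession. It is open, contained in $\mathcal E$, and forward invariant under each $F^k$. Along such a path, $t$ decreases while the path stays in a fixed small ball around $\bar x$. By the time it leaves the ball, $U$ has dropped by a fixed amount. After shrinking $\delta_2$ and $T$, this amount exceeds the oscillation of $U$ on $\Sigma$. Hence $D^+$ does not meet $\Sigma\cap\{t\ge T\}$, and we may set $W=0$ on $D^+$.

Take a cutoff $\chi$ that equals $1$ on $D$ and vanishes near $t=4T$ and near $|y|=\delta_2$. Put $\phi_{\kappa,i}=Z_i\nabla(\chi W_i^0)$ on $\Sigma$, and extend it by zero. Then (I) follows from (\ref{small}).

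Near the origin, the perturbed run equals the original one, so all its iterates are stabilizing. Suppose that its $k$th iterate, $k<\kappa$, equals $u^k+w^k$ on $D\cup D^+$. Its trajectories from this set stay in it, enter $D^+$, and tend to $0$. By (\ref{sys}), its value there is $V^k+W^{k+1}$. So the next iterate equals $u^{k+1}+w^{k+1}$ there. By induction, the $\kappa$th iterate is defined on $D$ and equals $u^\kappa+w^\kappa$.

\emph{Part 4: the rest point.} The functions $W_j^\kappa$, $j\in C$, depend only on $t$. The last closed-loop field on $D$ is therefore
\[
F^\kappa+\sum_{j\in C}\varrho_j(t/T)\,g_jZ_j\xi+\big(\text{a term linear in }p_{C'}^\kappa\big).
\]
Since $p=\int_0^t\nabla_y\theta\,dt'$, the last term is $O(T)$ in the $C^1$ norm of the variables $(\tau,y)$, where $\tau=t/T$. In these variables, the field is $O(T+\delta)$-close in $C^1$ to
\[
X(\tau,y)=A_c(\bar x+Yy)+\sum_{j\in C}\varrho_j(\tau)B_jz_j .
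\]
By (T1), $X(2,0)=0$. The Jacobian there is $[\,B_{j_0}z_{j_0},\ A_cY\,]$. It is invertible because (\ref{reg}) is nonzero. For small $T$ and $\delta$, a nondegenerate zero persists in $D$. This proves (II).
\end{IEEEproof}

\begin{Thm}\label{T2}
Suppose that $\mathcal G$ has a cycle and Assumption~\ref{A2} holds. Let $\lambda>0$ be sufficiently small, and let the cross weights be zero or sufficiently small, depending on $\lambda$. Then there are an analytic Nash policy $u^*$ near $0$ and $\delta'>0$ with the following properties. For any ellipsoid $\Omega$ centered at $0$, let
\[
\mathcal U=\{u^0\in C^\infty(\bar\Omega):\ u^0(0)=0,\ \|Du^0(0)-Du^*(0)\|<\delta'\},
\]
and apply standard PI.
\begin{description}
\item[(I)] For every $u^0\in\mathcal U$, all iterates are stabilizing and $Du^k(0)\to Du^*(0)$. If $u^0$ is analytic near $0$, then $u^k\to u^*$ geometrically on a neighborhood of $0$ that depends on $u^0$.
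\item[(II)] For a residual set of $u^0\in\mathcal U$, there are $k_m\to\infty$ and nondegenerate spurious rest points $\bar x_m$ of $u^{k_m}$ with $\bar x_m\to0$. In particular, $\bigcap_k\mathcal R(u^k)$ contains no neighborhood of $0$.
\end{description}
\end{Thm}
\begin{IEEEproof}
Take $u^*$, $K$ and $\mathcal O$ from Lemma~\ref{Lan}. Since $A$ is invertible, Lemma~\ref{Ltrap} gives a trap for small cross weights.

To check regularity, put $A_j=A-B_jK_j^0$ and $S_j=B_j\bar R_j^{-1}B_j^T\ne0$, as $n\times n$ matrices. Restrict (\ref{reg}) to block $j=j_0$ and divide it by $\lambda$. As $\lambda\to0$, it tends to $-\frac12\xi_j^TA_j^{-1}S_j\xi_j$. Because $A_j^{-1}$ is Hurwitz, $A_j^{-1}S_j+S_jA_j^{-T}\ne0$. So the trap is regular for small $\lambda$.

Take $\delta$ from Lemma~\ref{Llayer}, and then $\delta'$ from Lemma~\ref{Lan}. The matrix $Du^{k+1}(0)$ depends only on $Du^k(0)$. Hence Lemma~\ref{Lan} gives (I).

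Let $\mathcal U_m$ be the set of $u^0\in\mathcal U$ for which some $u^k$ with $k\ge m$ has a nondegenerate spurious rest point of norm less than $1/m$. By $k$ applications of Lemma~\ref{Lcont} and the implicit function theorem, $\mathcal U_m$ is open.

Now let $u^0\in\mathcal U$ be a polynomial. Choose $\mu$ so small that the rescaled run is $\delta$-close and the real points of $\mu\mathcal O$ lie in $\Omega\cap\{\|x\|<1/m\}$. By Lemma~\ref{Llayer}, the policies $u^0+\mu\phi_\kappa(\cdot/\mu)$, $\kappa\ge m$, belong to $\mathcal U_m$ and tend to $u^0$. Polynomials are dense in $\mathcal U$, so $\mathcal U_m$ is dense. The set $\bigcap_m\mathcal U_m$ is residual, which proves (II).
\end{IEEEproof}

\begin{Rem}
If $\Omega$ is a small Lyapunov ellipsoid of $u^*$, every policy sufficiently $C^1$-close to $u^*$ is admissible on $\Omega$. The failure is therefore generic among these admissible policies as well. By (I), it cannot be detected from the linear gains.
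\end{Rem}

\begin{Rem}
Each $\mathcal U_m$ is open and dense, so it meets every dense class of initial policies, including polynomials, arbitrarily near any given $u^0\in\mathcal U$. Hence the neighborhoods in (I) have no positive lower bound on their size, even locally in $u^0$.
\end{Rem}

\subsection{Acyclic Graphs}
Call a policy \emph{hierarchical} if each $u_i$ is a function of the states upstream of $i$ only. Every law of the form $u_i(e_i,x_i)$ is hierarchical. On a strongly connected graph, which is the setting of \cite{Zhang}, every policy is hierarchical, including those of Theorems~\ref{T1} and~\ref{T2}.

\begin{Thm}\label{T3}
Let $\mathcal G$ be acyclic, and let $u^0$ be stabilizing and hierarchical. For all weights and step sizes, every iterate is stabilizing and hierarchical. For $k\ge1$, the only nonempty compact invariant set of $F_{u^k}$ in $\Omega_k$ is $\{0\}$. In particular, $u^k$ has no spurious rest point and no periodic orbit.
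\end{Thm}
\begin{IEEEproof}
Let $u^k$ be stabilizing and hierarchical. The agents upstream of $i$ form an autonomous system that determines $r_i$. So $V_i^k$ depends only on their states, and $u^{k+1}$ is hierarchical.

Consider states at which all agents upstream of $i$, other than $i$, are at $0$. Their controls vanish under both policies, and $e_i=(d_i+b_i)x_i$. The function $H_i$ is convex in $u_i$ and is minimized by (\ref{greedy}). As in \cite{Kleinman,Saridis}, it follows that at these states
\begin{equation}\label{dec}
\nabla V_i^{kT}F_{u^{k+1}}\le-(d_i+b_i)^2x_i^TQ_{ii}x_i .
\end{equation}
The quadratic part of $V_i^k$ in $x_i$ is positive definite. The quadratic terms of (\ref{dec}) thus show that the $i$th diagonal block of $DF_{u^{k+1}}(0)$ is Hurwitz. This Jacobian is block triangular in a topological order of $\mathcal G$, so $u^{k+1}$ is stabilizing.

Take a complete trajectory in a compact invariant set, and go through the agents in topological order. If all agents before $i$ are at $0$, then (\ref{dec}) holds along the trajectory. Since $V_i^k$ is bounded there, $\int_{-\infty}^{\infty}\|x_i\|^2dt<\infty$. By Barbalat's lemma, $x_i\to0$ as $t\to-\infty$, and hence $V_i^k\to0$. As $V_i^k$ is nonnegative and nonincreasing, it vanishes identically. Then (\ref{dec}) gives $x_i\equiv0$.
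\end{IEEEproof}

\section{Example}\label{sec7}
The following example can be checked by hand. It also shows that the conclusions extend beyond invertible $A$. Take two scalar integrators $\dot x_i=u_i$, with
\[
a_{12}=a_{21}=5,\qquad b_1=b_2=1,\qquad Q_{ii}=\tfrac94,\qquad R_{ii}=1,\qquad R_{12}=R_{21}=0 .
\]
The coupled HJ equations are solved by
\[
V_1^*=7x_1^2-8x_1x_2+\tfrac{23}{8}x_2^2,\qquad u_1^*=-7x_1+4x_2,
\]
and the symmetric expressions for agent 2. The closed-loop eigenvalues are $-3$ and $-11$.

Let $\bar x=(1,-1)^T$, $\xi=(-2,-2)^T$ and $\rho=(11,-11)^T$. Then $z_1=z_2=1$, $F(\bar x)=-\rho$, and
\[
c=\begin{bmatrix}-2\\-2\end{bmatrix},\qquad
G=\frac{55}{4}\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
c^T\rho=0,\qquad c^TG^{-1}\rho=\frac{16}{5}.
\]
This is a trap. It is regular because $(A_c^{-1})_{11}=-7/33\ne0$.

In the coordinates $y_1=(x_1+x_2)/2$ and $y_2=11(x_1-x_2)/6$, we have
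\[
\dot y_1=-3y_1,\qquad \dot y_2=-11y_2,\qquad
\beta_{12}=-\tfrac94y_1-\tfrac{15}{4}y_2,\qquad
\partial_{x_1}=\tfrac16(3\partial_{y_1}+11\partial_{y_2}).
\]
Use the coefficient norm of Lemma~\ref{Lan} in these coordinates, so that $\|\beta_{12}\|=6$. Policy evaluation divides $y_1^ay_2^b$ by $3a+11b$, and $\partial_{x_1}$ of the result has norm $1/6$. Agent 2 is symmetric. Hence
\[
\|D\Phi(u^*)\|\le\tfrac12\cdot\tfrac16\cdot6=\tfrac12 .
\]
So $\Phi$ is a contraction near $u^*$ in this norm, and the convergence statement of Lemma~\ref{Lan} holds. The proofs of Theorems~\ref{T1} and~\ref{T2} then apply without change. In this two-dimensional linear-quadratic game, PI converges geometrically from every nearby linear policy. From a generic nearby smooth policy, it stabilizes no fixed neighborhood of consensus.

\section{Conclusion}
Cycles change the behavior of policy iteration in consensus games. For agents with an invertible drift Jacobian and small cross weights, a cycle lets arbitrarily small smooth errors stop the network away from consensus, near every smooth, exponentially stabilizing Nash policy. For weakly coupled analytic agents under Assumption~\ref{A2}, this is the generic outcome near the Nash gain. With hierarchical policies on an acyclic graph, it never happens.

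The results concern exact PI with simultaneous updates. They do not cover critics confined to a fixed finite-dimensional class, such as the fuzzy critics and gradient tuning law of \cite{Zhang}. They do show that, for the games treated here, a convergence proof for such a scheme cannot rest on the convergence of exact PI from smooth admissible policies. It has to use the restrictions imposed by the critic class.

\appendices
\section{}\label{appA}
We prove that (\ref{rows}) and $\Delta_{ii}=0$ imply $\det\Delta\not\equiv0$. Suppose otherwise. Then $\Delta(\omega)q(\omega)=0$ for a nonzero vector $q$ of homogeneous polynomials of a common degree. Let $X\subset\Cx^{2\ell}$ be the Zariski closure of
\[
\{(\omega,\zeta q(\omega)):\omega\in\Cx^\ell,\ \zeta\in\Cx\}.
\]
It is an irreducible cone of dimension $\ell+1$, and its points $(\omega,\omega')$ satisfy $\Delta(\omega)\omega'=0$. In $\mathbb P^{2\ell-1}$, it has complementary dimension to the linear space $\{\omega=\omega'\}$, so the two meet. Their intersection is a closed subscheme of $\{h_1=\cdots=h_\ell=0\}\subset\mathbb P^{\ell-1}$.

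On the latter scheme, $\omega_i=0$ would force $\omega_{i-1}=0$, and hence $\omega=0$. So no coordinate vanishes, and the scheme is defined locally by the linear equations $\gamma_i\omega_{i-1}+\gamma_i'\omega_i=0$. These determine $\omega$ up to scale. The intersection is thus a single reduced point $(\omega^*,\omega^*)$, with all $\omega_i^*\ne0$.

For a finite intersection with a linear space of complementary dimension, B\'ezout's theorem says that $\deg X$ is the sum of the intersection multiplicities. Each multiplicity is at most the length of the local intersection ring \cite[Propositions 8.2 and 8.4]{Fulton}. Hence $\deg X=1$, and $X$ is a linear subspace.

Since $X$ contains $\Cx^\ell\times\{0\}$ and $(\omega^*,\omega^*)$, we get $\Delta(\omega)\omega^*=0$ for all $\omega$. Take $\omega$ to be the $i$th unit vector. Because $\Delta_{ii}=0$, the entry $\Delta_{ij}(\omega)$ is then the coefficient of $\omega_i\omega_j$ in $h_i$. Row $i$ gives $\gamma_i'\omega_{i-1}^*=0$. So $\gamma_i'=0$ and $h_i(\omega^*)=\gamma_i(\omega_{i-1}^*)^2\ne0$, a contradiction.

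\section{}\label{appB}
We need the Cauchy--Kovalevskaya theorem without analyticity in time (see \cite{Nishida}), with constants that do not depend on the number of unknowns.

\emph{Statement.} Let $E$ be a finite-dimensional complex normed space. Let $\Psi(t,y,p)\in E$ be defined for $0\le t\le T'$, $y\in\Cx^\nu$ and $p\in E^\nu$, with $|y|,\|p\|<\delta_1$. Suppose that $\Psi$ is continuous, holomorphic in $(y,p)$, and bounded by $M$. There are $\delta_2,T_0>0$, depending only on $M,\delta_1,\nu$, such that for $T'\le T_0$ the problem
\[
\partial_tW=\Psi(t,y,\nabla_yW),\qquad W|_{t=0}=0
\]
has a solution that is holomorphic in $|y|<2\delta_2$ and satisfies $\|\nabla_yW\|\le\delta_1/2$.

\emph{Proof.} For series $\theta=\sum_\alpha\theta_\alpha(t)y^\alpha$ with continuous coefficients, use the complete norm
\[
\|\theta\|_*=\sum_\alpha\sup_{0\le t\le T'}\|\theta_\alpha(t)\|\,\big(\epsilon e^{-t/T'}\big)^{|\alpha|}.
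\]
Termwise integration shows that each operator $\theta\mapsto\int_0^t\partial_{y_l}\theta\,dt'$ has norm at most $eT'/\epsilon$. By Cauchy's estimates and polarization, the $k$-linear Taylor coefficient of $\Psi$ in $(y,p)$ has norm at most $M(e/\delta_1)^k$. The norm $\|\cdot\|_*$ is submultiplicative under multilinear maps. Hence, on $\|(y,p)\|_*\le\delta_1/(2e)$, substitution into $\Psi$ is bounded by $2M$ and has Lipschitz constant at most $4eM/\delta_1$.

Choose $\epsilon$ with $\|y\|_*\le\delta_1/(4e)$. For small $T'$, the map
\[
\theta\mapsto\Psi\Big(t,y,\int_0^t\nabla_y\theta\,dt'\Big)
\]
is a contraction of the ball $\|\theta\|_*\le2M$. Its fixed point gives $W=\int_0^t\theta\,dt'$, with $2\delta_2=\epsilon/e$.

The fixed point is the limit of the iterates from $\theta=0$. It is therefore real for real $y$ when $\Psi$ is real at real points, and it vanishes on any initial interval on which $\Psi(t,y,0)=0$.

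\end{document}
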